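# A Square-Root Law between Average- and Worst-case Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt et al. (2018) found a Gaussian problem with $q$ parameters in which worst-case adversarial robustness needs about $\sqrt q$ times more data than accuracy does. General upper bounds, in contrast, are linear in the size of the model. In this work, we show that the square root is a general law once worst-case robustness is compared with average-case robustness. Suppose that $d$ samples suffice against every perturbation distribution fixed before training, and that the data distribution comes from a model described by $b\ge d$ bits. Then $O(\sqrt{db})$ samples suffice against the worst-case adversary. This holds for arbitrary perturbation sets and label spaces, and it is optimal in both the realizable and agnostic settings. Lastly, with no model for the data, we learn every finite class $\mathcal H$ from $O(d+d^{1/3}\log^{2/3}|\mathcal H|)$ samples. Consequently, the price of robustness in multiclass learning is sublinear in the bit length of an example.

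## 1 Introduction

Classifiers that are accurate on clean data often fail under small test-time perturbations, and training them to resist such perturbations appears to take much more data. The usual objective is the *worst-case* robust risk
$$R_{\mathcal G}(h;\mathcal D):=\mathbb E_{(x,y)\sim\mathcal D}\Big[\sup_{z\in\mathcal G(x)}\mathbb 1\{h(z)\ne y\}\Big],$$
where $\mathcal G(x)$ is the set of allowed perturbations of $x$. Schmidt et al. (2018) showed that the need for more data can be inherent. In their $q$-dimensional Gaussian model, one example suffices for accuracy, but every learner needs about $\sqrt q$ examples for robustness. For a general model described by $b$ bits, the known upper bound is linear in $b$ (Bubeck et al., 2019).

A second line of work is distribution-free. Montasser et al. (2019) proved that binary VC classes are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) recently made the sample complexity linear in the VC dimension. That dimension can itself be as large as the model, as it is for halfspaces in the Gaussian example. In another direction, Robey et al. (2022) and Raman et al. (2022) relaxed the worst-case loss. The latter work studies a *lazy* adversary, which samples perturbations from a fixed distribution, and shows that empirical risk minimization learns VC classes under the resulting *average-case* loss.

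In this paper, we compare the two ends of this range of losses. Learning against a lazy adversary is an ordinary learning problem on augmented data. The worst-case adversary is stronger only because it moves after the learner. We therefore ask: *how much more data is needed when the adversary may respond to the trained predictor?* Our contributions are as follows.

- We prove a square-root law (Theorem 6 and Corollary 7). Suppose that average-case robust learning takes $d/\epsilon$ samples and density estimation takes $b/\epsilon$ samples. Then worst-case robust learning takes $O(\sqrt{db}/\epsilon)$ samples. The same holds for agnostic learning, with $d/\epsilon^2$ and $\sqrt{db}/\epsilon^2$. No assumption is made on the perturbation sets or the label space.
- We show that both bounds are optimal up to constant factors (Theorem 1).
- We give a distribution-free version (Theorem 8). For multiclass problems with $\beta$-bit examples, it bounds the price of robustness by $O(\beta^{2/3})$, where previous arguments give $O(\beta)$. We also prove a lower bound of $\Omega(\sqrt\beta)$ (Corollary 9). We do not close this last gap.

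The upper bounds come from a thought experiment. The adversary sees the training set and fixes its best attack. The learner then receives a few more examples. Relative to these examples the attack is lazy, so it fails. It remains to show that the extra examples were not needed. For this we use the chain-rule argument behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Blanc and Valiant (2025) used a related argument to compare adaptive and oblivious corruptions of the *training* set.

## 2 Preliminaries and Notation

Let $[k]=\{1,\dots,k\}$. The instance space $\mathcal X$ and the label space $\mathcal Y$ are arbitrary. To avoid questions of measurability, all data distributions have countable support. Divergences and mutual informations use natural logarithms.

### 2.1 Problem Setting

Each $x\in\mathcal X$ has a nonempty perturbation set $\mathcal G(x)\subset\mathcal X$. A *predictor* is a map $F:\mathcal X\times\mathcal Y\to[0,1]$ with $\sum_yF(z,y)\le1$ for every $z$. Here $F(z,y)$ is the probability of answering $y$ at $z$.

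A *lazy adversary* $\mu$ assigns to each example $(x,y)$ a finitely supported distribution $\mu_{x,y}$ on $\mathcal G(x)$. The notion is that of Raman et al. (2022), except that we let the distribution depend on the labeled example. The worst- and average-case losses are
$$\ell_{\mathcal G}(F,(x,y)):=\sup_{z\in\mathcal G(x)}\big(1-F(z,y)\big),\qquad \ell_\mu(F,(x,y)):=\mathbb E_{z\sim\mu_{x,y}}\big[1-F(z,y)\big].$$
Their expectations under $\mathcal D$ are denoted by $R_{\mathcal G}(F;\mathcal D)$ and $R_\mu(F;\mathcal D)$.

Predictors can be rounded to classifiers. Answering $y$ whenever $F(z,y)>1/2$ at most doubles $\ell_{\mathcal G}$. With binary labels, thresholding $F(\cdot,1)$ at a single uniformly random level does not increase $\ell_{\mathcal G}$ in expectation. Thus our realizable bounds and all our binary bounds also hold for learners that output ordinary classifiers.

A *problem* consists of $\mathcal G$, a set $\mathcal P$ of distributions on $\mathcal X\times\mathcal Y$, and a benchmark $\mathrm{OPT}:\mathcal P\to[0,\eta]$. The benchmark is typically the least worst-case risk in a hypothesis class, or among all predictors. The problem is *realizable* if $\eta=0$. A learner maps samples to predictors.

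### 2.2 Complexity Measures

We compare three minimax quantities.

**Definition 1 (Minimax Risks).** For a given problem, let
$$\begin{aligned}
\mathrm{Wor}(n)&:=\inf_{\mathcal A}\ \sup_{\mathcal D\in\mathcal P}\ \Big(\mathbb E_{S\sim\mathcal D^n}R_{\mathcal G}(\mathcal A(S);\mathcal D)-\mathrm{OPT}(\mathcal D)\Big),\\
\mathrm{Avg}(n)&:=\sup_\mu\ \inf_{\mathcal A}\ \sup_{\mathcal D\in\mathcal P}\ \Big(\mathbb E_{S\sim\mathcal D^n}R_\mu(\mathcal A(S);\mathcal D)-\mathrm{OPT}(\mathcal D)\Big),\\
\mathrm{Den}(n)&:=\inf_{\hat Q}\ \sup_{\mathcal D\in\mathcal P}\ \mathbb E_{S\sim\mathcal D^n}\mathrm{KL}\big(\mathcal D\,\|\,\hat Q(S)\big),
\end{aligned}$$
where $\mathcal A$ ranges over learners and $\hat Q$ ranges over maps from samples to distributions.

The learner in $\mathrm{Avg}$ knows $\mu$ and competes only with the worst-case benchmark. Hence $\mathrm{Avg}(n)\le\mathrm{Wor}(n)$, so average-case learnability is necessary for worst-case learnability. We write
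$$\varphi_d(m):=\sqrt{\eta d/m}+d/m$$
for the usual learning rate of a problem of complexity $d$.

For a finite model,
$$\mathrm{Den}(n)\le\frac{\ln|\mathcal P|}{n+1}.\tag{1}$$
Indeed, the first $n+1$ Bayes predictive distributions under the uniform prior have total expected divergence at most $\ln|\mathcal P|$, and one can output their average (Yang and Barron, 1999).

For multiclass classes we use the dimension of Daniely and Shalev-Shwartz (2014). It characterizes ordinary learnability (Brukhim et al., 2022).

**Definition 2 (DS Dimension).** A nonempty finite set $C\subset\mathcal Y^j$ is a *pseudo-cube* if, for each $v\in C$ and $i\in[j]$, some member of $C$ differs from $v$ exactly in coordinate $i$. The dimension $\mathrm{DS}(\mathcal H)$ is the largest $j$ such that the restriction of $\mathcal H$ to some $j$ points contains a pseudo-cube.

## 3 Worst-case Robustness Can Cost a Square Root

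We begin with the lower bounds, which identify the rate to aim for.

**Theorem 1.** *Let $b\ge d\ge1$ and $n\ge1$ be integers.*

1. *There is a realizable problem with binary labels and $|\mathcal P|\le2^b$ such that $\mathrm{Avg}(m)\le d/m$ for all $m\ge1$, but*
$$\mathrm{Wor}(n)\ge\min\Big\{\frac14,\frac{\sqrt{db}}{16n}\Big\}.$$
2. *Suppose that $b\ge32$ and $n\ge b\sqrt{b/d}$. There is a problem with binary labels and $|\mathcal P|\le2^b$, whose benchmark is the least worst-case risk of any predictor, such that $\mathrm{Avg}(m)\le6\sqrt{d/m}$ for all $m\ge1$, but*
$$\mathrm{Wor}(n)\ge2^{-16}\big(\sqrt{db}/n\big)^{1/2}.$$

We prove the first part here and the second in Appendix B. The construction uses the parity relation of Popescu and Rohrlich (1994).

Fix $q\ge1$. Let $\Omega$ be the set of tables $\big((y_i)_{i\in[q]},(a_{ij})_{i\ne j}\big)$ over $\mathbb F_2$ that satisfy
$$a_{ij}+a_{ji}=y_iy_j\qquad\text{for all }i\ne j.\tag{2}$$
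There are $2^{q(q+1)/2}$ such tables. Write $a_i=(a_{ij})_{j\ne i}$ for row $i$.

The instance space consists of a point $x_0$ together with the points $x_{c,i,y,u}$ and $z_{c,i,u^0,u^1}$, where $c\in[d]$, $i\in[q]$, $y\in\mathbb F_2$ and $u,u^0,u^1\in\mathbb F_2^{[q]\setminus\{i\}}$. Set
$$\mathcal G(x_{c,i,y,u}):=\{x_{c,i,y,u}\}\cup\{z_{c,i,u^0,u^1}:u^y=u\}.$$
Every other point is its own only perturbation.

For $\omega=(\omega_1,\dots,\omega_d)\in\Omega^d$, define a classifier $h_\omega$ with labels in $\{0,1\}\cup\Omega$. Put $h_\omega(x_0)=0$. If $\omega_c=(y,a)$, then for each $i$ the classifier equals $y_i$ on $\mathcal G(x_{c,i,y_i,a_i})$. It equals $\omega_c$ on all remaining points with first index $c$. Labels that name the hypothesis are a standard device (see Pabbaraju, 2024). Let $\mathcal H_{d,q}:=\{h_\omega:\omega\in\Omega^d\}$.

**Lemma 2.** $\mathrm{DS}(\mathcal H_{d,q})\le d$.

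*Proof.* Suppose that $d+1$ points carry a pseudo-cube. None of them is $x_0$, so two share their first index $c$. The projection onto these two points is again a pseudo-cube.

A label in $\Omega$ at one of the two points determines $\omega_c$, and hence the label at the other. This is impossible in a pseudo-cube. So the projection is contained in $\{0,1\}^2$ and must equal it.

A point $x_{c,i,y,u}$ never has label $1-y$. The two points are therefore of the form $z_{c,i,u^0,u^1}$ and $z_{c,j,w^0,w^1}$. If $i=j$, their binary labels always agree, so $i\ne j$. By (2), a hypothesis with pattern $(s,t)$ forces $u^s_j+w^t_i=st$. Summing over the four patterns gives $0=1$ in $\mathbb F_2$, a contradiction. ∎

Let $p=\min\{1/(dq),1/(2n)\}$. For each pair $(c,i)$, the distribution $\mathcal D_\omega$ puts mass $p$ on the example $(x_{c,i,y_i,a_i},y_i)$, where $(y,a)=\omega_c$. The remaining mass is on $(x_0,0)$. By construction, $R_{\mathcal G}(h_\omega;\mathcal D_\omega)=0$.

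**Lemma 3.** *For every learner $\mathcal A$ and uniformly random $\omega$,*
$$\mathbb E_\omega\,\mathbb E_{S\sim\mathcal D_\omega^n}R_{\mathcal G}(\mathcal A(S);\mathcal D_\omega)\ge\min\{1/4,\ dq/(8n)\}.$$

*Proof.* Fix $(c,i)$. The sequence of index pairs in the sample is independent of $\omega$, and it avoids $(c,i)$ with probability at least $1-np\ge1/2$. Condition on such a sequence.

Consider the map that, in the table $\omega_c$, replaces $y_i$ by $y_i+1$ and each $a_{ij}$ by $a_{ij}+y_j$. It preserves (2) and is an involution. It changes only the example at $(c,i)$, so it changes neither $S$ nor $F=\mathcal A(S)$.

The two examples that it exchanges have the form $(x_{c,i,0,u},0)$ and $(x_{c,i,1,u'},1)$. Both can be perturbed to $z=z_{c,i,u,u'}$, so their losses sum to at least $2-F(z,0)-F(z,1)\ge1$.

Thus $(c,i)$ contributes at least $p/4$ to the expected risk. Summing over the $dq$ pairs proves the claim. ∎

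*Proof of Theorem 1, part 1.* Take $q=\lfloor\sqrt{b/d}\rfloor$ and $\mathcal P=\{\mathcal D_\omega\}$. These distributions use only binary labels, and $|\mathcal P|\le2^{dq^2}\le2^b$. Since $dq\ge\sqrt{db}/2$, Lemma 3 gives the bound on $\mathrm{Wor}(n)$.

Given $\mu$, perturb each training example according to $\mu$. The result is an i.i.d. sample with binary labels that agrees with $h_\omega$. By Lemma 2, on any finite set of points, the binary patterns of $\mathcal H_{d,q}$ have VC dimension at most $d$. The one-inclusion predictor on these patterns has expected error at most $d/(m+1)$ (Haussler et al., 1994; see Alon et al., 2021). Averaging its output over the training perturbations gives $\mathrm{Avg}(m)\le d/m$. ∎

## 4 Robust Learnability Under a Statistical Model

In this section, we show that no problem has a larger gap than those of Theorem 1.

We work in a Bayesian experiment. Draw $\mathcal D$ from a finitely supported prior $\pi$ on $\mathcal P$. Then draw a test example $Z$ and training examples $Z_1,Z_2,\dots$ independently from $\mathcal D$. For a discrete random variable $T$, let $Q_T$ be the conditional law of $Z$ given $T$, and define
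$$V(T):=\mathbb E\Big[\min_FR_{\mathcal G}(F;Q_T)\Big].$$
This is the least expected worst-case loss on $Z$ of a predictor chosen from $T$. In particular, $V(T,B)\le V(T)$ for any further variable $B$.

Two applications of the minimax theorem, given in Appendix A, yield
$$\min_FR_{\mathcal G}(F;Q)=\sup_\mu\min_FR_\mu(F;Q)\quad\text{for every distribution }Q,\tag{3}$$
$$\mathrm{Wor}(n)=\sup_\pi\Big(V(Z_1,\dots,Z_n)-\mathbb E\,\mathrm{OPT}(\mathcal D)\Big).\tag{4}$$
Versions of (3) are well known (Feige et al., 2015; Bhagoji et al., 2019).

**Lemma 4 (Decoupling).** *Let $T,B$ be discrete random variables and let $\psi$ take values in $[0,1]$. Given $T$, let $B'$ have the conditional law of $B$ and be independent of $Z$. Then*
$$\sqrt{\mathbb E\,\psi(T,B',Z)}\le\sqrt{\mathbb E\,\psi(T,B,Z)}+\sqrt{I(Z;B\mid T)}.$$
*In particular, $\sqrt{V(T)}\le\sqrt{V(T,B)}+\sqrt{I(Z;B\mid T)}$.*

*Proof.* Let $p$ and $p'$ be the mass functions of $(T,B,Z)$ and $(T,B',Z)$. The triangle inequality gives
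$$\|\sqrt{\psi p'}\|_2\le\|\sqrt{\psi p}\|_2+\|\sqrt p-\sqrt{p'}\|_2.$$
Moreover, $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')=I(Z;B\mid T)$. This proves the first claim.

For the second, let $\psi(T,B,Z)$ be the worst-case loss on $Z$ of the optimal predictor chosen from $(T,B)$. Given $(T,B')$, the example $Z$ still has law $Q_T$. Hence $\mathbb E\,\psi(T,B',Z)\ge V(T)$. ∎

The next lemma is our main tool. It says that an average-case guarantee implies a worst-case guarantee whenever $m$ more examples would reveal little about the test example.

**Lemma 5 (Average-to-Worst-case Transfer).** *Suppose that $\mathrm{Avg}(m)\le\alpha$, where $\alpha\ge0$. Let $T$ be discrete, and let $P$ be a random member of $\mathcal P$ taking countably many values. Suppose that, given $(T,P)$, the test example $Z$ and a block $B$ of $m$ examples are i.i.d. from $P$. Then*
$$\sqrt{V(T)}\le\sqrt{\mathbb E\,\mathrm{OPT}(P)+\alpha}+\sqrt{I(Z;B\mid T)}.$$

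*Proof.* Fix $\xi>0$. For each value $t$ of $T$, use (3) to choose a lazy adversary $\mu_t$ with
$$\min_FR_{\mu_t}(F;Q_t)\ge\min_FR_{\mathcal G}(F;Q_t)-\xi.\tag{5}$$
By the definition of $\mathrm{Avg}(m)$, there is a learner $\mathcal A_t$ whose expected excess risk against $\mu_t$ is at most $\alpha+\xi$ on every member of $\mathcal P$. Put
$$\psi(T,B,Z):=\ell_{\mu_T}(\mathcal A_T(B),Z).$$
Conditioning on $(T,P)$ gives
$$\mathbb E\,\psi(T,B,Z)\le\mathbb E\,\mathrm{OPT}(P)+\alpha+\xi.$$
On the other hand, given $(T,B')$, the predictor $\mathcal A_T(B')$ is fixed and $Z\sim Q_T$. So (5) gives
$$\mathbb E\,\psi(T,B',Z)\ge V(T)-\xi.$$
Apply Lemma 4 and let $\xi\to0$. ∎

We will remove the square roots using the following implication, valid for $0\le o\le\eta$ and $\alpha,\gamma\ge0$:
$$\sqrt v\le\sqrt{o+\alpha}+\sqrt\gamma\quad\Longrightarrow\quad v-o\le2\alpha+2\gamma+2\sqrt{\eta\gamma}.\tag{6}$$
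It follows by squaring, since $2\sqrt{(o+\alpha)\gamma}\le2\sqrt{\eta\gamma}+\alpha+\gamma$.

**Theorem 6.** *Consider any problem and any integers $m,r\ge1$ and $n\ge0$. Suppose that $\mathrm{Avg}(m)\le\alpha$, where $\alpha\ge0$, and that $\gamma:=\mathrm{Den}(n)/r$ is finite. Then*
$$\mathrm{Wor}(n+rm)\le2\alpha+2\gamma+2\sqrt{\eta\gamma}.$$

*Proof.* Fix a prior $\pi$. Let $T_0=(Z_1,\dots,Z_n)$. Split the next $rm$ examples into blocks $B_1,\dots,B_r$ of size $m$, and let $T_j=(T_0,B_1,\dots,B_j)$.

For every density estimator $\hat Q$,
$$\mathbb E\,\mathrm{KL}(\mathcal D\|\hat Q(T_0))=I(Z;\mathcal D\mid T_0)+\mathbb E\,\mathrm{KL}(Q_{T_0}\|\hat Q(T_0)).$$
Therefore $I(Z;\mathcal D\mid T_0)\le\mathrm{Den}(n)$. Given $\mathcal D$, the example $Z$ is independent of the training examples. The chain rule and data processing now give
$$\sum_{j=0}^{r-1}I(Z;B_{j+1}\mid T_j)=I(Z;B_1,\dots,B_r\mid T_0)\le\mathrm{Den}(n).$$
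So $I(Z;B_{j+1}\mid T_j)\le\gamma$ for some $j<r$.

Apply Lemma 5 with $T=T_j$, $B=B_{j+1}$ and $P=\mathcal D$. This gives
$$\sqrt{V(T_r)}\le\sqrt{V(T_j)}\le\sqrt{\mathbb E\,\mathrm{OPT}(\mathcal D)+\alpha}+\sqrt\gamma.$$
The theorem follows from (6) and (4). ∎

**Corollary 7 (Square-Root Law).** *Let $b\ge d>0$. Suppose that $\mathrm{Avg}(m)\le\varphi_d(m)$ and $\mathrm{Den}(m)\le b/m$ for all $m\ge1$. Then, for all $m\ge1$,*
$$\mathrm{Wor}\Big(2\big\lceil\sqrt{b/d}\,\big\rceil\,m\Big)\le4\varphi_d(m).$$
*In particular, for $d\ge1$ and $\epsilon\in(0,1)$, the number of samples needed for expected excess worst-case risk $\epsilon$ is*
$$O\Big(\sqrt{db}\,\Big(\frac1\epsilon+\frac\eta{\epsilon^2}\Big)\Big).$$

*Proof.* Apply Theorem 6 with $r=\lceil\sqrt{b/d}\rceil$, $n=rm$ and $\alpha=\varphi_d(m)$. Then $\gamma\le b/(r^2m)\le d/m$. ∎

By (1), the assumption on $\mathrm{Den}$ holds whenever $|\mathcal P|\le2^b$. It therefore covers every generative model whose parameters fit in $b$ bits. Theorem 1 shows that the corollary is optimal in the realizable case, and also in the agnostic case for small $\epsilon$.

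We make three remarks. First, the Gaussian model of Schmidt et al. (2018) obeys the same relation. One example defeats every lazy adversary there, and its density estimation risk is at most $q/(2n)$ (Appendix C). Their $\sqrt q$ is the geometric mean of $1$ and $q$.

Second, $\mathrm{Avg}$ cannot be replaced by the risk on clean data. Take the problem of learning an arbitrary labeling of $b$ points, and append the label as a feature that the adversary may erase. The clean problem then needs no data, while the robust problem still needs $\Omega(b)$ examples.

Third, the proof analyzes a concrete rule. It forms the posterior predictive distribution and minimizes worst-case risk on it. This rule meets the bound on average over any finitely supported prior. It is an idealized form of adversarial training on data from a generative model fitted to the same sample (Gowal et al., 2021). The analysis of such training by Sehwag et al. (2022) relies on the generated distribution being close to the true one. In the realizable case, Theorem 6 tolerates a divergence of order $r\epsilon$, which can be far larger than one.

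## 5 Robust Learnability Without a Statistical Model

In the distribution-free setting, $\mathrm{Den}(n)$ can be infinite even when the hypothesis class is finite. In this section, we show that Lemma 5 still improves on the usual $\log|\mathcal H|$ bound.

### 5.1 Finite Hypothesis Classes

For a finite class $\mathcal H$ and $\eta\in[0,1]$, the *distribution-free problem* has
$$\mathrm{OPT}(\mathcal D)=\min_{h\in\mathcal H}R_{\mathcal G}(h;\mathcal D),\qquad\mathcal P=\{\mathcal D:\mathrm{OPT}(\mathcal D)\le\eta\}.$$
The choices $\eta=0$ and $\eta=1$ give realizable and agnostic robust learning.

**Theorem 8 (Distribution-Free Transfer).** *Let $d,b>0$ with $\ln|\mathcal H|\le b$, and put $r=\lceil(b/d)^{1/3}\rceil$. If the distribution-free problem satisfies $\mathrm{Avg}(m)\le\varphi_d(m)$, then*
$$\mathrm{Wor}(2r^2m)\le10\,\varphi_d(m).$$

For $b\ge d\ge1$, this replaces the factor $\sqrt{db}$ of Corollary 7 by $d^{1/3}b^{2/3}$.

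The difficulty is that the training examples need not be independent given the best hypothesis. We therefore apply Lemma 5 to auxiliary examples that are conditionally independent, and then use real examples to remove them.

*Proof.* Fix a prior $\pi$. Let $h=h(\mathcal D)\in\mathcal H$ attain $\mathrm{OPT}(\mathcal D)$. Put $n=r^2m$ and $o=\mathbb E\,\mathrm{OPT}(\mathcal D)$.

*Step 1: make each example reveal little about $h$.* By the chain rule,
$$\sum_{t=0}^{n-1}I(Z_{t+1};h\mid Z_1,\dots,Z_t)\le\ln|\mathcal H|.$$
By exchangeability, there is a $t<n$ such that $T=(Z_1,\dots,Z_t)$ satisfies
$$I(Z;h\mid T)\le b/n.\tag{7}$$

*Step 2: introduce auxiliary examples.* Let $P$ be the conditional law of $Z$ given $(T,h)$. Risk is linear in the distribution, so
$$R_{\mathcal G}(h;P)=\mathbb E[\mathrm{OPT}(\mathcal D)\mid T,h]\le\eta.$$
Thus $P\in\mathcal P$ and $\mathbb E\,\mathrm{OPT}(P)\le o$.

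Using fresh randomness, draw blocks $B_1,\dots,B_r$, each consisting of $m$ independent examples from $P$. Given $(T,h)$, these examples and $Z$ are i.i.d. from $P$. Hence
$$\sum_{j=0}^{r-1}I(Z;B_{j+1}\mid T,B_1,\dots,B_j)\le I(Z;h\mid T)\le b/n.$$
Choose $j<r$ whose term is at most $b/(nr)$, and note that $b/(nr)\le d/m$. Put $W=(B_1,\dots,B_j)$.

Since $P$ is a function of $(T,h)$, the block $B_{j+1}$ and the example $Z$ are i.i.d. from $P$ given $(T,W,P)$. Lemma 5 gives
$$\sqrt{V(T,W)}\le\sqrt{o+\varphi_d(m)}+\sqrt{d/m}.\tag{8}$$

*Step 3: remove the auxiliary examples.* The variable $W$ consists of at most $rm$ examples. They are independent given $(T,h)$, and each has the same joint law with $(T,h)$ as $Z$ does. By (7),
$$I(W;h\mid T)\le rm\,b/n.$$
Given $(T,h)$, the variable $W$ is independent of all the real examples. Writing $T_s=(Z_1,\dots,Z_{t+s})$, we get
$$\sum_{s=0}^{n-1}I(Z_{t+s+1};W\mid T_s)=I(Z_{t+1},\dots,Z_{t+n};W\mid T)\le rm\,b/n.$$
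The triples $(Z_{t+s+1},W,T_s)$ and $(Z,W,T_s)$ have the same law. So, for some $s<n$,
$$I(Z;W\mid T_s)\le\frac{rmb}{n^2}=\frac b{r^3m}\le\frac dm.$$
Now use Lemma 4, the inequality $V(T_s,W)\le V(T,W)$, and (8) to obtain
$$\sqrt{V(T_s)}\le\sqrt{o+\varphi_d(m)}+2\sqrt{d/m}.$$

Since $t+s\le2n$, the same bound holds for $V(Z_1,\dots,Z_{2n})$. Applying (6) with $\gamma=4d/m$, and then (4), gives
$$\mathrm{Wor}(2n)\le2\varphi_d(m)+8d/m+4\sqrt{\eta d/m}\le10\,\varphi_d(m).\qquad∎$$

### 5.2 Multiclass Robust Learning

Suppose that labeled examples have $\beta$ bits, meaning that $|\mathcal X||\mathcal Y|\le2^\beta$. Let $1\le\mathrm{DS}(\mathcal H)\le d$. We use two known facts.

- Ordinary realizable learning takes $O((d+\log(1/\delta))/\epsilon)$ samples (Pabbaraju, 2026). Integrating the tail, $m$ samples give expected error at most $C_0d/m$, for an absolute constant $C_0\ge1$.
- A class of Natarajan dimension at most $d$ has at most $|\mathcal X|^d|\mathcal Y|^{2d}$ members (Natarajan, 1989). The Natarajan dimension is at most the DS dimension, so $\ln|\mathcal H|\le2d\beta$.

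Robust empirical risk minimization therefore succeeds with $O(d\beta/\epsilon)$ samples. The bagging argument of Hanneke and Shaeiri (2026), applied to error patterns, gives $O(d\log|\mathcal Y|/\epsilon)$. This is again linear in $\beta$ when labels are about as long as instances, as in sequence prediction.

**Corollary 9.** *For every such class, every $\mathcal G$ and every $\epsilon\in(0,1)$, realizable learning to expected worst-case risk $\epsilon$ is possible with*
$$O\big(d\,\beta^{2/3}/\epsilon\big)$$
*samples. Conversely, if $\beta\ge\max\{12,2\log_2d\}$, then some such class and some $\mathcal G$ require $\Omega(d\sqrt\beta/\epsilon)$ samples for every $\epsilon<1/4$.*

*Proof.* Applying a lazy adversary to a robustly realizable distribution produces a distribution that is realizable in the ordinary sense. Hence $\mathrm{Avg}(m)\le C_0d/m$. The upper bound follows from Theorem 8, with $C_0d$ in place of $d$ and $b=2d\beta$.

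For the lower bound, take $\mathcal H_{d,q}$ with $q=\lfloor\sqrt{\beta/12}\rfloor$. It has $|\mathcal X|\le d\,2^{3q+1}$ and $|\mathcal Y|\le2^{q^2+1}$, so
$$\log_2(|\mathcal X||\mathcal Y|)\le\log_2d+6q^2\le\beta.$$
Lemmas 2 and 3 complete the proof. ∎

## 6 Conclusion

In this work, we determined the largest possible gap between average- and worst-case robust learning in a statistical model of a given size. The worst-case sample complexity is bounded by the geometric mean of the average-case complexity and the model size, and this bound is attained in both the realizable and agnostic settings. We also showed that the gap remains sublinear in the distribution-free setting.

Two questions remain open. We do not know the right exponent in Corollary 9, which lies between $1/2$ and $2/3$, or whether $\beta$ can be replaced there by $\log|\mathcal Y|$ alone. In addition, our learners come from the minimax theorem, and it would be valuable to obtain the same guarantees from efficient generative models.

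## A Minimax Identities

We use the following form of the theorem of Fan (1953). Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $C$ be a convex set. Suppose that $f:K\times C\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_K\sup_Cf=\sup_C\min_Kf$.

*Proof of (3).* The predictors form a closed convex subset of $[0,1]^{\mathcal X\times\mathcal Y}$, which is compact in the product topology. The lazy adversaries form a convex set. The risk $R_\mu(F;Q)$ is affine in each of $\mu$ and $F$. It is continuous in $F$, being a uniformly convergent series of continuous functions. Finally, $\sup_\mu R_\mu(F;Q)=R_{\mathcal G}(F;Q)$, because a nearly worst perturbation can be chosen separately for each example. The minimax theorem gives (3). ∎

*Proof of (4).* The learners form a product of copies of the set of predictors, one for each sample of size $n$. This product is compact and convex. For a finitely supported prior $\pi$, put
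$$f(\mathcal A,\pi):=\mathbb E\big[\ell_{\mathcal G}(\mathcal A(Z_1,\dots,Z_n),Z)\big]-\mathbb E\,\mathrm{OPT}(\mathcal D).$$
This is affine in $\pi$. Its first term is a countable nonnegative combination of suprema of continuous affine functions of $\mathcal A$. So $f$ is convex and lower semicontinuous in $\mathcal A$.

The minimax theorem gives $\mathrm{Wor}(n)=\sup_\pi\min_{\mathcal A}f(\mathcal A,\pi)$. Minimizing separately for each sample yields (4). ∎

## B Proof of Theorem 1, Part 2

*Construction.* Set
$$a=\frac18\sqrt{\frac bn},\qquad\epsilon=\frac a{1024}\Big(\frac db\Big)^{1/4}=2^{-13}\big(\sqrt{db}/n\big)^{1/2},\qquad\lambda=a-2\epsilon.$$
Then $0<\lambda<a\le1/8$.

Choose $\Theta\subset\{\pm1\}^b$ with pairwise Hamming distances at least $b/4$ and $|\Theta|\ge e^{b/8}$. A greedy choice achieves this, by Hoeffding's inequality.

Let $\mathcal X=[b]\times\{-1,0,1\}$ and $\mathcal Y=\{\pm1\}$. Set $\mathcal G(i,0)=\{i\}\times\{-1,0,1\}$, and let each point $(i,\pm1)$ be its own only perturbation.

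For $\theta\in\Theta$, the distribution $\mathcal D_\theta$ first draws $i$ uniformly from $[b]$. With probability $\lambda$, it outputs $(i,0)$ with a uniform label. Otherwise it outputs $(i,s)$, with $s$ uniform in $\{\pm1\}$, and a label of mean $a\theta_is/(1-\lambda)$. Let $\mathcal P=\{\mathcal D_\theta:\theta\in\Theta\}$.

*The worst-case risk.* For a predictor $F$, put
$$f(z)=F(z,1)-F(z,-1),\qquad t_i=\tfrac12\big(f(i,1)-f(i,-1)\big)\in[-1,1].$$
We have $1-F(z,y)\ge(1-yf(z))/2$. The worst-case loss at $(i,0)$, averaged over the label, is therefore at least $(1+|t_i|)/2$. It follows that
$$R_{\mathcal G}(F;\mathcal D_\theta)\ge\frac12-g_\theta(t),\qquad g_\theta(t):=\frac{a\langle\theta,t\rangle-\lambda\|t\|_1}{2b}=\frac{\epsilon\|t\|_1-aw_\theta}b,$$
where $w_\theta=\sum_{i:\,\theta_it_i<0}|t_i|$.

Equality holds for the predictor $F_t((i,s),y):=(1+yst_i)/2$. Since $g_\theta(t)\le\epsilon=g_\theta(\theta)$, we have $\mathrm{OPT}(\mathcal D_\theta)=1/2-\epsilon$.

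Distinct $\theta,\theta'\in\Theta$ agree on at most $3b/4$ coordinates, so $\|t\|_1\le3b/4+w_\theta+w_{\theta'}$. As $a\ge2\epsilon$, this gives $g_\theta(t)+g_{\theta'}(t)\le3\epsilon/2$. Thus a predictor has excess risk below $\epsilon/4$ for at most one $\theta$.

Let $\theta$ be uniform on $\Theta$, and let $\mathcal D_0$ be the distribution with the same instance marginal and uniform labels. Then
$$\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le a^2/(1-\lambda)\le2a^2.$$
So a sample $S$ of size $n$ has $I(\theta;S)\le2na^2=b/32$. By Fano's inequality, any estimator identifies $\theta$ with probability at most
$$\frac{b/32+\ln2}{b/8}\le\frac12.$$
Hence $\mathrm{Wor}(n)\ge\epsilon/8$, as claimed.

*The average-case risk.* Fix $\mu$. Let $\delta_i=-\mathbb E[ys]\in[-1,1]$, where $y$ is uniform and $(i,s)\sim\mu_{(i,0),y}$. Then
$$R_\mu(F_t;\mathcal D_\theta)-\mathrm{OPT}(\mathcal D_\theta)=\epsilon-\frac{\langle a\theta-\lambda\delta,t\rangle}{2b}.\tag{9}$$
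This is at most $a$ for every $t\in[-1,1]^b$, and it is at most $0$ for $t=\theta$.

Put $m_0=\lceil n\sqrt{d/b}\rceil$, so that $b\le m_0\le n$. If $m<2m_0$, the choice $t=0$ has excess risk $\epsilon\le\sqrt{d/m}$. Assume from now on that $m\ge2m_0$.

Let $\Sigma_i$ be the sum of $ys$ over those of the first $m_0$ examples whose instance has first coordinate $i$. Put $\tau=\sqrt{b/m_0}\le1$ and $\hat t_i=\sin(\tau\Sigma_i)$. Then $\mathbb E\,\hat t_i=\rho\,\theta_i$, where
$$\rho=\operatorname{Im}(\zeta^{m_0}),\qquad\zeta=1-\frac{1-\lambda}b(1-\cos\tau)+\sqrt{-1}\,\frac ab\sin\tau.$$
We have $1-1/(2m_0)\le\operatorname{Re}\zeta\le1$, so $|\zeta|^{m_0}\ge1/2$. Also, $\arg\zeta\in[a\tau/(4b),\,2a\tau/b]$.

Let $u=a\sqrt{m_0/b}$, which lies between $\frac18(d/b)^{1/4}$ and $\frac18$. Then $m_0\arg\zeta\in[u/4,2u]$, and therefore
$$\rho\ge\frac u{16}\ge\frac{8\epsilon}a.$$
If $\langle\theta,\delta\rangle\le3b/4$, it follows from (9) that $F_{\hat t}$ has expected excess risk at most $\epsilon-\rho a/8\le0$.

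At most one $\theta^0\in\Theta$ has $\langle\theta^0,\delta\rangle>3b/4$, because $\langle\theta+\theta',\delta\rangle\le3b/2$ for distinct $\theta,\theta'$. If there is no such $\theta^0$, output $F_{\hat t}$.

Otherwise, average $ys\theta^0_i$ over the remaining $m-m_0\ge m/2$ examples $((i,s),y)$. The mean of this statistic is $a$ if $\theta=\theta^0$, and it is at most $a/2$ otherwise. Output $F_{\theta^0}$ if the statistic exceeds $3a/4$, and output $F_{\hat t}$ if it does not.

The statistic has standard deviation at most $\sqrt{2/m}$. By Markov's inequality, the test errs with probability at most $4\sqrt2/(a\sqrt m)$. The test is independent of $\hat t$, so the expected excess risk is at most $0$ given a correct decision, and it is at most $a$ given an incorrect one. In total, it is at most $6/\sqrt m\le6\sqrt{d/m}$. ∎

## C The Gaussian Model

This model is continuous, so we include it only as an illustration of the law. The label $y$ is uniform in $\{\pm1\}$, and $yx\sim N(\theta,\sigma^2I_q)$, where $\|\theta\|_2^2=q$ and $\sigma=cq^{1/4}$ for a small constant $c$. Perturbations have $\ell_\infty$ norm at most a positive constant that does not exceed $1/2$.

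Use one training example to form $v=y_1x_1=\theta+\sigma\xi_1$, and predict $\operatorname{sign}\langle v,z\rangle$. A test point perturbed by a lazy adversary satisfies $yz=\theta+\sigma\xi+\Delta$. Here $\xi_1$ and $\xi$ are standard Gaussian vectors, $\|\Delta\|_2\le\sqrt q/2$, and $(\xi,\Delta)$ is independent of $\xi_1$. Thus
$$y\langle v,z\rangle\ge q/2+\sigma\langle\theta,\xi\rangle+\sigma\langle\xi_1,yz\rangle.$$
The sum of the last two terms has mean zero and variance $O(\sigma^2q+\sigma^4q)$. By Chebyshev's inequality, the error against every lazy adversary is $O(c^4+c^2/\sqrt q)$.

For density estimation, let $\bar v$ be the mean of $y_1x_1,\dots,y_nx_n$. The estimate $N(\bar v,\sigma^2(1+1/n)I_q)$ for the law of $yx$ has expected divergence $\frac q2\ln(1+1/n)\le q/(2n)$.

At a small constant error level, the model therefore has $d=O(1)$ and $b=q/2$. For $\theta$ drawn from $N(0,I_q)$, Schmidt et al. (2018) show that its worst-case sample complexity is $\sqrt q$ up to a logarithmic factor.
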